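# A damped conjugate gradient method with the iteration count of the delayed weighted gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a gradient-norm stopping test, the delayed weighted gradient method (DWGM) never needs more iterations than the conjugate gradient method (CG), but its iterations cost more. We show that, in exact arithmetic and with the tolerance given in advance, the extra cost can be removed. Inserting one scalar factor in CG gives a method that stops at the same iteration as DWGM on every strictly convex quadratic, with the vector work and storage of CG.

We also prove lower bounds for deterministic Krylov methods that match DWGM on all positive definite problems of a sufficiently large order. In this class, the new method minimizes the number of matrix–vector products, the number of vectors carried between products, and the worst-case number of inner products. Among methods with this minimal storage, its worst-case number of vector sums is optimal up to an additive constant. A method whose recurrences ignore the tolerance must carry one more vector.

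Finally, we find the exact maximum number of iterations saved over CG when the condition number is at most $\kappa$. It equals $\frac{\sqrt\kappa}{8}\left(\ln\frac{\kappa}{4}+\pi\right)+O(1)$.

**Keywords** Conjugate gradients · Delayed weighted gradient method · Residual smoothing · Lower bounds

**Mathematics Subject Classification** 90C20 · 65F10 · 65Y20

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and let $b\in\mathbb R^n$. We study iterative methods for

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-x^\top b \tag{1}$$

that are stopped as soon as

$$\|\nabla f(x)\|=\|Ax-b\|\le\epsilon . \tag{2}$$

Norms are Euclidean and arithmetic is exact. After a translation, the starting point is $0$, and we assume $\|b\|>\epsilon>0$.

The standard method for (1) is CG [1]. Oviedo Leon [2] introduced DWGM and observed that it often meets (2) earlier than CG, while using twice as many inner products and vector sums per iteration. Andreani and Raydan [3] explained the first observation: DWGM minimizes the gradient norm over the Krylov subspace. Its iterates are therefore those of the conjugate residual method (CR) [4] and MINRES [5], whose early termination was also documented by Fong and Saunders [6]. The same iterates can be obtained by smoothing those of CG [1,7]. Each of these implementations uses more storage and more vector sums than CG.

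The advantage over CG has been studied by comparing residual norms [8,9]. Most recently, Chen and Meurant [10] showed that the best CG residual up to step $k$ is within the sharp factor $\sqrt{k+1}$ of the minimal one. This does not say how many more iterations CG needs. Lower bounds such as [11,12] count matrix–vector products, so they do not distinguish between implementations of the same iterates.

The cost comparison in [2] thus raises a question: *must the iterations saved by DWGM be paid for, and how many can they be?* We show that the first answer depends on how the tolerance is used. If it only enters the stopping test, an extra vector is unavoidable. If it may enter the recurrences, the saving is free, and the resulting method is optimal in the senses made precise in Theorem 2. For the second part we give an exact formula. To our knowledge, the method, the bounds on vector work and storage, and the formula are new.

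Section 2 collects known facts. Section 3 presents the method and the three theorems. Section 4 compares them with the figures in [2], and Section 5 concludes.

## 2 The delayed weighted gradient method and conjugate gradients

Starting from $x_{-1}=x_0=0$, DWGM computes

$$y_k=x_k-\alpha_k\nabla f(x_k),\qquad x_{k+1}=x_{k-1}+\beta_k(y_k-x_{k-1}),$$

where $\alpha_k$ and $\beta_k$ minimize $\|\nabla f\|$ on the respective lines. We use one fact about it, proved in [3]: $x_k$ is the unique minimizer of $\|\nabla f\|$ on $\mathcal K_k=\operatorname{span}\{b,\dots,A^{k-1}b\}$.

CG starts from $u_0=0$, $r_0=p_0=b$ and computes

$$u_{k+1}=u_k+\tau_kp_k,\qquad r_{k+1}=r_k-\tau_kAp_k,\qquad p_{k+1}=r_{k+1}+\gamma_{k+1}p_k, \tag{3}$$

with $\tau_k=\|r_k\|^2/p_k^\top Ap_k$ and $\gamma_{k+1}=\|r_{k+1}\|^2/\|r_k\|^2$. The residuals $r_k=b-Au_k$ are mutually orthogonal and the directions are $A$-conjugate. Put

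$$w_k=\epsilon^2/\|r_k\|^2,\qquad S_k=w_0+\dots+w_k,$$

with $w_k=\infty$ if $r_k=0$. If $r_k\neq0$, then (3) gives

$$w_kp_k=\sum_{j\le k}w_jr_j. \tag{4}$$

Every point of $\mathcal K_k$ is an affine combination $\sum_{j\le k}c_ju_j$, with squared residual norm $\epsilon^2\sum c_j^2/w_j$. Minimizing gives the classical smoothing formulas [1,7]

$$x_k=\frac1{S_k}\sum_{j\le k}w_ju_j=\sum_{j<k}\Big(1-\frac{S_j}{S_k}\Big)\tau_jp_j,\qquad \|\nabla f(x_k)\|^2=\frac{\epsilon^2}{S_k}. \tag{5}$$

If $r_k=0$, then $x_k=u_k$. Hence the iteration counts of DWGM and CG under (2) are

$$K=\min\{k:S_k\ge1\},\qquad K_{CG}=\min\{k:w_k\ge1\}.$$

We also need the known fact that the CG scalars can be prescribed freely; see [1,13].

**Lemma 1** *Let $n\ge m$, and let $w_j,\tau_j>0$ be given for $0\le j<m$. There is a problem (1) of order $n$ on which CG produces these scalars and $r_m=0$.*

*Proof* Choose orthogonal $r_0,\dots,r_{m-1}\in\mathbb R^m$ with $\|r_j\|^2=\epsilon^2/w_j$, and put $r_m=0$. Define $p_j$ by (4) and $A$ by $Ap_j=(r_j-r_{j+1})/\tau_j$. Since $p_i^\top r_j$ equals $\epsilon^2/w_i$ for $j\le i$ and vanishes otherwise, we have $p_i^\top Ap_j=\delta_{ij}\|r_j\|^2/\tau_j$. So $A$ is symmetric positive definite, and CG with $b=r_0$ generates these vectors. If $n>m$, append an identity block to $A$ and zeros to $b$. □

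## 3 A new damped method

Formula (5) requires two running sums, $\sum\tau_jp_j$ and $\sum S_j\tau_jp_j$, because the final value of $S_k$ is not known beforehand. However, the iteration stops just when $S_k$ crosses $1$. We therefore replace the final value by $1$, and a single running sum suffices.

**Algorithm 1** Damped conjugate gradient method (DCG)

**Require:** $z_0=0$, $r_0=p_0=b$, $\sigma_0=1-\epsilon^2/\|b\|^2$.

1. **for** $k=0,1,\dots$ **do**
2. $\quad\tau_k=\|r_k\|^2/p_k^\top Ap_k$
3. $\quad z_{k+1}=z_k+\sigma_k\tau_kp_k$
4. $\quad r_{k+1}=r_k-\tau_kAp_k$
5. $\quad$**if** $\sigma_k\|r_{k+1}\|^2\le\epsilon^2$ **then return** $z_{k+1}$
6. $\quad\sigma_{k+1}=\sigma_k-\epsilon^2/\|r_{k+1}\|^2$
7. $\quad p_{k+1}=r_{k+1}+(\|r_{k+1}\|^2/\|r_k\|^2)\,p_k$
8. **end for**

The factor $\sigma_k=1-S_k$ is absent from line 4. Thus $r_k$ is still the CG residual, and is not the residual of $z_k$.

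**Example 1** Take $A=\operatorname{diag}(20,10,2,1)$ and $b=(1,1,1,1)^\top$ as in [2], with $\epsilon=1.4$. The CG residual norms are $2,\ 1.849,\ 1.633,\ 0.393$, so CG needs three iterations. DWGM needs one. Algorithm 1 also stops after one, returning $z_1=0.51\cdot\frac4{33}\,b$ with gradient norm $1.360$.

**Theorem 1** *Algorithm 1 stops after exactly $K$ iterations, and*

$$\|\nabla f(z_K)\|\le\epsilon,\qquad f(x_K)\le f(z_K)<f(x_{K-1}).$$

*If $S_K=1$, then $z_K=x_K$. The algorithm uses $K$ matrix–vector products, $2K+1$ inner products and at most $3K-1$ vector sums.*

*Proof* The test in line 5 is equivalent to $S_{k+1}\ge1$. This gives the number of iterations and the operation counts. For $1\le k\le K$, summation by parts gives

$$z_k=\sum_{j<k}(1-S_j)\tau_jp_j=\sum_{j<k}w_ju_j+\sigma_{k-1}u_k. \tag{6}$$

The weights in the last expression add up to one. Hence

$$b-Az_k=\sum_{j<k}w_jr_j+\sigma_{k-1}r_k=w_{k-1}p_{k-1}+\sigma_{k-1}r_k, \tag{7}$$

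and orthogonality yields

$$\|\nabla f(z_k)\|^2=\epsilon^2+\sigma_{k-1}\big(\sigma_{k-1}\|r_k\|^2-\epsilon^2\big).$$

As $\sigma_{k-1}>0$, line 5 is exactly the test (2).

By conjugacy, $f(\sum c_j\tau_jp_j)=\sum(c_j^2/2-c_j)\tau_j\|r_j\|^2$, which decreases strictly in each $c_j\in[0,1]$. The remaining claims follow by comparing (5) with (6), since $S_{K-1}<1\le S_K$. □

### 3.1 Optimality of the cost

Fix $n$ and $\epsilon$. A *vector method* is a deterministic procedure that initially holds only the vector $b$. It may perform three operations on the vectors it holds:

- a *product* $Av$;
- an *inner product* $v^\top v'$;
- a *vector sum* $cv+c'v'$.

Rescaling and discarding vectors are free. All scalars and decisions are arbitrary functions of the inner products computed so far. The output is a held vector. The vectors held when a product is requested, including the one to be multiplied, are said to be *carried*.

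The method is *correct* if it returns a point satisfying (2) on every problem (1) of order $n$ with $\|b\|>\epsilon$, whatever the condition number. It is *prompt* if it also never uses more than $K$ products. Both DWGM and DCG are prompt, and they carry four and three vectors, respectively.

**Theorem 2** *Let $N\ge1$ and $n\ge N+3$, and consider the problems of order $n$ with $K=N$.*

1. *A correct method uses at least $N$ products on each of them.*
2. *On each of them, a prompt method carries at least three vectors from the third product on.*
3. *Suppose a method is prompt for every tolerance and its carried vectors do not depend on the tolerance. Then on each of them it carries at least four vectors from the fourth product on.*
4. *A prompt method uses at least $2N+1$ inner products on one of them.*
5. *A prompt method that never carries more than three vectors uses at least $3N-16$ vector sums on one of them.*

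We identify each computed vector $q(A)b$ with its formal polynomial $q(\lambda)$. After $k$ products, $q$ belongs to the space $\mathcal P_k$ of polynomials of degree at most $k$. If $r_k\ne0$, the data

$$D_k=(w_0,\tau_0,w_1,\dots,\tau_{k-1},w_k)$$

determine the orthogonal basis $r_0,\dots,r_k$ of $\mathcal P_k$ and its norms. They therefore determine all inner products on $\mathcal P_k$, and hence the run until it halts or requests product $k+1$. By Lemma 1, the later scalars can be chosen freely.

**Lemma 2** *If a correct method halts after $k$ products, with $r_k\ne0$ and $n\ge k+2$, then its output has degree less than $k$.*

*Proof* Suppose the output $q$ has degree $k$. Keep $D_k$, take $\tau_k=1$, and vary $w_{k+1}$. The output does not change, and $1-\lambda q$ has a fixed coefficient $c\neq0$ along $r_{k+1}$. Its squared norm is at least $c^2\epsilon^2/w_{k+1}$, which violates (2) for small $w_{k+1}$. □

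In particular, if $S_k<1$ and $n\ge k+2$, a correct method must request product $k+1$. Let $V_k$ be the span of the vectors then carried, let $v_k$ be the multiplied vector, and put $W_k=V_k+\operatorname{span}\{\lambda v_k\}$. The next lemma shows that every prompt method holds the vectors of Algorithm 1, up to a change of basis.

**Lemma 3** *For a prompt method, if $S_k<1$ and $n\ge k+4$, then $z_k,p_k,r_k\in V_k$. If also $k\ge4$ and $\dim V_k=3$, then $v_k$ is a multiple of $p_k$.*

*Proof* Keep $D_k$, choose any $\tau_k>0$, and take $w_{k+1}=1-S_k$. The minimal gradient norm on $\mathcal K_{k+1}$ is then exactly $\epsilon$. So the method halts after product $k+1$, and by Lemma 2 it must return

$$x_{k+1}=z_k+\sigma_k\tau_kp_k.$$

If $\deg v_k<k$, the whole run would be determined by $D_k$, whereas this output depends on $\tau_k$. Hence $\deg v_k=k$ and $W_k\cap\mathcal P_k=V_k$. Using two values of $\tau_k$, we get $z_k,p_k\in V_k$. This part needs only $n\ge k+3$.

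Now take $w_{k+1}<1-S_k$. The first part, applied to $k+1$, gives

$$r_k-\tau_k\lambda p_k+\gamma_{k+1}p_k=p_{k+1}\in V_{k+1}\subset W_k.$$

Varying $\tau_k$ shows that $r_k,\lambda p_k\in W_k$, and so $r_k\in V_k$.

Finally, let $k\ge4$ and $\dim V_k=3$. By (3) and (6), $V_k=\operatorname{span}\{z_k,p_{k-1},p_k\}$. Since $\lambda p_k\in W_k$, some $v=p_k-cv_k$ satisfies $\lambda v\in V_k$. Then $\deg v<k$, so $v=\zeta z_k+\xi p_{k-1}$. Modulo $V_k$, equations (7) and (3) give

$$\lambda z_k\equiv p_0,\qquad \tau_{k-1}\lambda p_{k-1}\equiv-\gamma_{k-1}p_{k-2}.$$

Therefore $\zeta p_0-\xi\gamma_{k-1}\tau_{k-1}^{-1}p_{k-2}\in V_k$. This vector has no $p_1$ component, while $z_k$ has one, so it lies in $\operatorname{span}\{p_{k-1},p_k\}$. Hence $\zeta=\xi=0$ and $p_k=cv_k$. □

*Proof of Theorem 2* **Parts 1–3.** Part 1 follows from Lemma 2. Part 2 follows from Lemma 3, since $z_k,p_{k-1},p_k$ are independent for $k\ge2$.

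In part 3, Lemma 3 applies to the same space $V_k$ for every tolerance $t\epsilon$ with $0<t\le1$. Thus $V_k$ contains $\sum_{j<k}(1-t^2S_j)\tau_jp_j$ for all such $t$, and so it contains both $\sum_{j<k}\tau_jp_j$ and $\sum_{j<k}S_j\tau_jp_j$. As $S_0\ne S_1$, these two vectors are independent modulo $p_{k-1},p_k$ when $k\ge3$.

**Part 4.** Take $A$ diagonal with distinct positive entries $\lambda_i$, and $b$ with no zero entry. Define the functional $\mu(q)=\sum b_i^2q(\lambda_i)$ on $\mathcal P_{2N}$. The map $(\lambda_i,b_i^2)_i\mapsto\mu$ is a submersion, because no nonzero element of $\mathcal P_{2N}$ has $n$ double zeros. Its image $\Omega$ is therefore an open cone.

Let $R=R_\mu$ minimize $\mu(R^2)$ over the $N$-dimensional affine space $\mathcal R=\{R\in\mathcal P_N:R(0)=1\}$. It is characterized by $\mu(\lambda qR)=0$ for $q\in\mathcal P_{N-1}$. Its derivative $\dot R$ in a direction $\nu$ satisfies

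$$\mu(\lambda q\dot R)=-\nu(\lambda qR),\qquad q\in\mathcal P_{N-1}.$$

Since $\mu$ is positive definite on $\mathcal P_N$, this is an isomorphism between $\dot R$ and the restriction of $\nu$ to $U=\lambda R\,\mathcal P_{N-1}$. Note that $R\,\mathcal P_N=U\oplus\operatorname{span}\{R^2\}$.

The set $H=\{\mu\in\Omega:\mu(R_\mu^2)=\epsilon^2\}$ is a nonempty smooth hypersurface, whose tangent space is the annihilator of $R^2$. On $H$ we have $K=N$. Each inner product is a value $\mu(q)$ with $q\in\mathcal P_{2N}$, and by Lemma 2 the output must be $(1-R)/\lambda$.

Suppose that at most $2N$ inner products are used on $H$. By adding idle ones, we may assume there are exactly $2N$. We construct nonempty manifolds $H=H_0\supset\dots\supset H_{2N}$ such that, throughout $H_j$:

- (a) the first $j$ inner products have the same polynomials $q_1,\dots,q_j$ and the same values;
- (b) the tangent space is the annihilator of $Q_j+\operatorname{span}\{R^2\}$, where $Q_j=\operatorname{span}\{q_1,\dots,q_j\}$;
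- (c) $Q_{\min(j,N)}\cap R\,\mathcal P_N=\{0\}$.

Given $H_j$, property (a) fixes $q_{j+1}$. Suppose first that $j<N$. By (b) and (c), the map $\mu\mapsto R_\mu$ is a submersion from $H_j$ to $\mathcal R$. A nonzero polynomial has finitely many divisors in $\mathcal R$, and they are unchanged by scaling. So the divisors in $\mathcal R$ of nonzero elements of $Q_{j+1}$ form a semialgebraic set of dimension at most $j<N$, which is nowhere dense. We shrink $H_j$ to a nonempty open subset on which $R_\mu$ avoids this set. This secures (c) for $j+1$; for $j\ge N$ it is inherited.

Next, if the differential of $\mu(q_{j+1})$ vanishes throughout $H_j$, let $H_{j+1}$ be a connected component. Otherwise let $H_{j+1}$ be a local level set through a point where it does not vanish. In both cases (a) and (b) hold.

On $H_{2N}$ the output is constant, so $R$ is constant. By (b), $U\subset Q_{2N}+\operatorname{span}\{R^2\}$. Moreover $R^2\in Q_{2N}$. Otherwise some $\nu$ annihilates $Q_{2N}$ and has $\nu(R^2)>0$; for small $t>0$, the problem $\mu+t\nu\in\Omega$ would produce the same run, with an output violating (2).

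Thus $R\,\mathcal P_N\subset Q_{2N}$, and (c) gives $\dim Q_{2N}\ge\dim Q_N+N+1$. This is impossible, since only $N$ generators were added to $Q_N$.

**Part 5.** We may assume $N\ge6$. Fix $D_4$ with $S_4<1$. For $k=4,\dots,N-2$ we choose $(\tau_k,\gamma_{k+1})$ in turn, keeping $S_{k+1}<1$, and at the end we take $S_N=1$. Each choice ranges over a nonempty open set.

Let $c_k$ be the number of vector sums between products $k+1$ and $k+2$. By Lemma 3, this stage starts, up to scaling, with a basis

$$e_1=p_k,\qquad e_2=\lambda p_k,\qquad e_i=\zeta_iz_k+\xi_ip_{k-1}+\omega_ip_k\quad(i=3,4)$$

of $W_k$. This basis depends only on $D_k$, and $\zeta_3\xi_4\neq\zeta_4\xi_3$. The stage ends with a basis of $V_{k+1}=\operatorname{span}\{z_k,p_k,p_{k+1}\}$ that contains $p_{k+1}$.

Put $\Pi_k=\operatorname{span}\{z_k,p_k\}$. Let $\chi_k=1$ if $e_3$ or $e_4$ lies in $\Pi_k$, and $\chi_k=0$ otherwise. A generic choice of $(\tau_k,\gamma_{k+1})$ has two properties.

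(G1) *The expansion of $p_{k+1}$ involves $e_1$, $e_2$ and at least one other $e_i$. If it involves only three, they span $E=\operatorname{span}\{p_{k-1},p_k,\lambda p_k\}$.* This follows from

$$p_{k+1}=(1+\gamma_{k+1})p_k-\gamma_kp_{k-1}-\tau_k\lambda p_k .$$

(G2) *Modulo $\Pi_{k+1}$ the $e_i$ are nonzero, and if $\chi_k=0$ no two are parallel.* Indeed, in the basis $p_{k-1},p_k$ of the quotient, they are proportional to

$$(0,1),\qquad(-\gamma_k,\,1+\gamma_{k+1}),\qquad(\xi_i,\ \omega_i-\zeta_i\sigma_k\tau_k)\quad(i=3,4),$$

and $\chi_k=0$ means $\xi_3\xi_4\ne0$.

We claim that

$$c_k\ge3+\chi_{k+1}-\chi_k. \tag{8}$$

We may disregard sums whose result is a multiple of an earlier vector of the stage. By (G1), $c_k\ge2$ in all cases.

Suppose $c_k=2$. By (G1), both results and three of the $e_i$ lie in $E$. Since $z_k\notin E$, the remaining $e_i$ must be carried on. It then lies in $V_k\cap V_{k+1}=\Pi_k$, so $\chi_k=1$. This proves (8) when $\chi_{k+1}=0$.

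Now let $\chi_{k+1}=1$. Let $y$ be the first result in $\Pi_{k+1}$, and $y'$ the first result in $\Pi_{k+1}$ not parallel to $y$. The two operands of each lie outside $\Pi_{k+1}$ and are parallel modulo it.

If $c_k=2$, each of $y,y'$ involves only two $e_i$, contrary to (G1). If $c_k=3$ and $\chi_k=0$, then (G2) forces both to be combinations of the third result $y''$ with one and the same $e_i$. But $\operatorname{span}\{y'',e_i\}$ meets $\Pi_{k+1}$ in at most a line, a contradiction. This proves (8).

Summing (8) over the $N-5$ stages gives at least $3N-16$ vector sums. □

### 3.2 The number of iterations saved

For $\kappa>1$ put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\theta=2\arctan\frac1{\sqrt\kappa},\qquad T=\tan\theta=\frac{2\sqrt\kappa}{\kappa-1}.$$

Then $\rho=\tan(\pi/4-\theta/2)<1/T$. Let $J$ be the least integer $J\ge0$ with $T\rho^{-2J}\ge\rho$, and define

$$m(\kappa)=J+\left\lceil\frac1\theta\arctan\frac{\rho^{2J}}{T}\right\rceil . \tag{9}$$

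We first express the constraint that the condition number places on the weights.

**Lemma 4** *Given $w_0,\dots,w_{L-1}>0$, define on $\mathbb R^L$ the form*

$$B(t)=\sum_{j<L}w_j\big[\kappa(t_j-t_{j+1})^2-(t_j+t_{j+1})^2\big],\qquad t_L=0.$$

*If CG produces these weights on a problem with condition number at most $\kappa$, then $B$ is positive semidefinite. Conversely, if $B$ is positive semidefinite, there is such a problem, and it can be chosen with $r_L=0$.*

*Proof* For $v=\epsilon^{-1}\sum_{j<L}\phi_jw_jr_j$ and $\phi_L=0$, orthogonality, conjugacy and (4) give

$$\|v\|^2=\sum_{j<L} w_j\phi_j^2,\qquad v^\top Av=\sum_{j<L} C_j(\phi_j-\phi_{j+1})^2,\qquad C_j=w_j/\tau_j. \tag{10}$$

Set $t_{L+1}=0$, $\phi_j=t_j+t_{j+1}$ and $\psi_j=(-1)^j(t_j-t_{j+1})$. Both sequences have consecutive differences $\pm(t_j-t_{j+2})$, so they give the same value of $v^\top Av$. Hence $\lambda_{\min}\sum w_j\phi_j^2\le\lambda_{\max}\sum w_j\psi_j^2$, and $B(t)\ge0$.

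Conversely, use the coordinates $d_j=t_j-t_{j+1}$. Then $\phi=Md$, where $(Md)_j=d_j+2\sum_{i>j}d_i$. With $W=\operatorname{diag}(w_j)$, the matrix $W^{-1}M^\top WM$ has positive entries. Let $d>0$ be its Perron vector and $\kappa'$ the eigenvalue. Since $B\ge0$, we have $\kappa'\le\kappa$.

Put $F_j=\sum_{i\le j}w_i\phi_i$ and $F_{-1}=0$. Then

$$F_j-F_{j-1}=w_j\phi_j,\qquad F_j+F_{j-1}=\kappa'w_jd_j.$$

Apply Lemma 1 with $n=m=L$, choosing $\tau_j$ so that $C_j=F_j/(d_j+d_{j+1})$, where $d_L=0$. In the coordinates of (10), $A$ acts by

$$(A\phi)_j=\big[C_j(\phi_j-\phi_{j+1})-C_{j-1}(\phi_{j-1}-\phi_j)\big]/w_j,\qquad C_{-1}=0.$$

Thus $A\phi=\phi$ and $A\psi=\kappa'\psi$. This matrix is tridiagonal with negative entries next to the diagonal. By the Perron–Frobenius theorem, the positive vector $\phi$ belongs to its smallest eigenvalue and the alternating vector $\psi$ to its largest. The condition number is therefore $\kappa'$. □

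**Theorem 3** *Let $\kappa>1$. Over all orders, all problems (1) with condition number at most $\kappa$, and all tolerances, the maximum of $K_{CG}-K$ is exactly $m(\kappa)$. As $\kappa\to\infty$,*

$$m(\kappa)=\frac{\sqrt\kappa}{8}\Big(\ln\frac\kappa4+\pi\Big)+O(1).$$

*Proof* Eliminate $t_0,t_1,\dots$ from $B$ by completing squares. As long as the earlier pivots are positive, the first $j$ terms leave the remainder $-2\sqrt\kappa\,h_jt_j^2$, and the next pivot is $(\kappa-1)(w_j-Th_j)$. Here

$$h_0=0,\qquad h_{j+1}=\Phi(h_j,w_j),\qquad\Phi(h,w)=\frac{w(Tw+h)}{w-Th}\ge h+Tw. \tag{11}$$

For $0<h<1/T$, let $\Psi(h)$ be the minimum of $\Phi(h,w)$ over $Th<w\le1$. With $a=\arctan(h/w)$,

$$\Phi(h,w)=h\,\frac{\tan(a+\theta)}{\tan a}=h\,\frac{\sin(2a+\theta)+\sin\theta}{\sin(2a+\theta)-\sin\theta}.$$

This decreases until $a=\pi/4-\theta/2$ and then increases. So the minimum is attained at $w=\min(1,h/\rho)$, and

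$$\Psi(h)=\begin{cases}h/\rho^2,&h<\rho,\\ \tan(\theta+\arctan h),&h\ge\rho.\end{cases}$$

The function $\Psi$ is increasing. Put $\eta_1=T$, and $\eta_{i+1}=\Psi(\eta_i)$ while $\eta_i<1/T$. The first $J$ steps multiply by $\rho^{-2}$, and each later step adds $\theta$ to $\arctan\eta_i$. Since $\arctan(1/T)=\pi/2-\theta$, the first index with $\eta_i\ge1/T$ is $m=m(\kappa)$.

*Upper bound.* Let $L=K_{CG}$, so that $w_j<1$ for $j<L$. By Lemma 4, $B\ge0$. Its matrix is tridiagonal with nonzero entries next to the diagonal, so all pivots are positive except possibly the last, which is nonnegative. Hence $Th_j\le w_j<1$ for $j<L$.

Suppose $L\ge K+m+1$. By (11), $h_{K+1}\ge TS_K\ge\eta_1$. Monotonicity of $\Psi$ then gives $h_{K+m}\ge\eta_m\ge1/T$, a contradiction.

*Attainment.* Take $L=m+1$ and, for small $\delta>0$,

$$w_0=2\delta,\qquad w_1=1-\delta,\qquad w_{i+1}=(1-\delta)\min(1,\eta_i/\rho)\quad(1\le i<m).$$

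As $\delta\to0$, we have $h_1\to0$ and $h_{i+1}\to\eta_i$. Also $\min(1,\eta_i/\rho)>T\eta_i$ for $i<m$. So all pivots are positive for small $\delta$, and Lemma 4 gives a problem with these weights and $r_L=0$. All the weights are below one and $S_1>1$. Hence $K=1$ and $K_{CG}=m+1$.

*Asymptotics.* Both $\ln(1/\rho)$ and $\theta$ equal $2\kappa^{-1/2}+O(\kappa^{-3/2})$, and $\ln(\rho/T)=\frac12\ln(\kappa/4)+O(\kappa^{-1/2})$. Thus $J=\frac{\sqrt\kappa}8\ln\frac\kappa4+O(1)$. For large $\kappa$ we have $\rho\le T\rho^{-2J}<1/\rho$, so the arctangent in (9) is $\pi/4+O(\kappa^{-1/2})$. The second term of (9) is therefore $\pi\sqrt\kappa/8+O(1)$. □

**Remark 1** By Theorem 1, $m(\kappa)$ is also the exact maximum saving of DCG over CG. The bound does not grow as the tolerance decreases.

## 4 Numerical comparison

Table 1 lists the costs per iteration. The operation counts for CG and DWGM are those of [2].

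**Table 1** Iteration count and cost per iteration

| Method | Iterations | Products | Inner products | Vector sums | Carried vectors |
|---|---|---|---|---|---|
| CG | $K_{CG}$ | 1 | 2 | 3 | 3 |
| DWGM | $K$ | 1 | 4 | 6 | 4 |
| CR | $K$ | 1 | 2 | 4 | 4 |
| DCG | $K$ | 1 | 2 | 3 | 3 |

We have run no new experiments. Table 2 compares (9) with the mean iteration counts for $n=20{,}000$ in [2, Table 7], reading the logarithm in that test problem as the natural one. Those runs used floating-point arithmetic, so the comparison is only indicative.

**Table 2** Reported savings and the exact maximum

| $\kappa$ | CG | DWGM | Saving | $m(\kappa)$ |
|---|---|---|---|---|
| $e^5$ | 124 | 120 | 4 | 11 |
| $e^{10}$ | 1566 | 1432 | 134 | 219 |
| $e^{15}$ | 19,789 | 17,138 | 2651 | 3787 |

On the hardest problem, the reported saving is about 70% of the largest possible in exact arithmetic at that condition number.

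## 5 Concluding remarks

DWGM and MINRES supply the best gradient norm for every tolerance at once, and Theorem 2 shows that this requires a fourth vector. When only one tolerance matters, Algorithm 1 reaches it at the same iteration with the resources of CG. Theorem 3 gives the exact limit of the gain.

Two questions remain open. First, our bound on vector sums assumes minimal storage, and we do not know whether it persists for any fixed number of carried vectors. Second, we have given no rounding error analysis. A possible starting point is that the norm of the right-hand side of (7) can be evaluated from the local relations $r_{j+1}^\top p_j=0$ alone, without global orthogonality.
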